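# A Tight Littlestone Bound for the Information Complexity of Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

How little information can a proper and consistent learner retain when its class has Littlestone dimension $L$? Nachum, Shafer and Yehudayoff proved that thresholds of Littlestone dimension $L$ require $\Omega(\log L)$ bits of mutual information, and that a product of $d$ such classes requires $\Omega(d\log L)$ bits. We determine how far this result extends to arbitrary classes. Every product of $d$ classes of Littlestone dimension $L$ has information complexity
$$\Omega\left(d\sqrt{\log L\cdot\log\log L}\right),$$
and we construct a class for which a deterministic learner attains this bound at every sample size. For a single general class, the best earlier lower bound that we know of has order $\log^* L$.

The lower bound rests on a Ramsey-type theorem: a class of large Littlestone dimension shatters a large set, contains exponentially many thresholds, or has a deep Littlestone tree whose off-path labels are all equal.

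## 1 Introduction

A learner that keeps little information about its sample cannot overfit. Bassily et al. (2018) and Xu and Raginsky (2017) made this precise using the mutual information $\mathrm I(S;A(S))$ between an i.i.d. sample and the learner's output. Nachum, Shafer and Yehudayoff (2018) turned it into a complexity measure for classes. The *information complexity* $\mathsf{IC}(\mathcal H)$ is the information retained by the best proper and consistent learner for $\mathcal H$, under the worst realizable distribution and sample size.

Their lower bound concerns the class $\mathcal T_n$ of thresholds on $2^n$ points and its $d$-fold product:
$$\mathsf{IC}(\mathcal T_n^{\,d})=\Omega(d\log n).$$
The number $n$ is the depth of binary search in $\mathcal T_n$, and the proof follows that search level by level. For a general class, the corresponding depth is the Littlestone dimension $\mathsf{Ldim}(\mathcal H)$, which equals the optimal mistake bound in online learning (Littlestone, 1988). This suggests strengthening their theorem to $\Omega(d\log L)$ for *every* class of Littlestone dimension $L$.

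We show that this strengthening is false, and we find the best bound that is true. Write
$$\psi(L)=\sqrt{\log L\cdot\log\log L},$$
and let $L_0$ be a sufficiently large absolute constant.

**Theorem 1 (Lower bound for all classes).** *If $\mathsf{Ldim}(\mathcal H_i)\ge L_i\ge L_0$ for each $i\in[d]$, then*
$$\mathsf{IC}(\mathcal H_1\times\dots\times\mathcal H_d)=\Omega\Big(\sum_{i=1}^d\psi(L_i)\Big).$$

**Theorem 2 (A matching class).** *For every $L\ge L_0$ there is a finite class $\mathcal G$ with $\mathsf{Ldim}(\mathcal G)\ge L$ such that, for every $d$,*
$$\mathsf{IC}(\mathcal G^d)=O\big(d\,\psi(L)\big).$$
*A single deterministic learner achieves this bound for all sample sizes.*

In particular, for large $c$, the largest online mistake bound of a class with information complexity at most $c$ is
$$2^{\Theta(c^2/\log c)}.$$

Adding hypotheses to a class gives a proper learner more freedom, so one might try to prove Theorem 2 by enlarging the class of thresholds. This cannot work.

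**Theorem 3 (Classes that contain thresholds).** *If $n\ge L_0$ and each of $\mathcal H_1,\dots,\mathcal H_d$ contains $\mathcal T_n$, then $\mathsf{IC}(\mathcal H_1\times\dots\times\mathcal H_d)=\Omega(d\log n)$.*

### Related work

**Lower bounds on information.** The bounds of Bassily et al. (2018) and Nachum et al. (2018) require the output to be a threshold. A class of large Littlestone dimension contains many thresholds (Hodges, 1997; Alon et al., 2019), but its proper learners need not output them. The Ramsey argument of Livni and Moran (2020) allows arbitrary outputs, and yields a bound of order $\log^*L$. Our argument instead exploits the fact that a class of small information complexity has small VC dimension, which restricts the possible outputs.

**Other notions of information complexity.** Pradeep, Nachum and Gastpar (2022) bound from above the information used by improper PAC learners for Littlestone classes. Average-case information (Nachum and Yehudayoff, 2019) and conditional mutual information (Steinke and Zakynthinou, 2020; Hanneke and Wang, 2026) admit upper bounds in terms of the VC dimension. These quantities differ from $\mathsf{IC}$.

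**Ramsey theory.** Fioravanti et al. (2024) prove Ramsey theorems for Littlestone trees, with an exponential bound for colorings of comparable pairs. Pach, Solymosi and Tardos (2012) prove density theorems for trees. Our induction on the product of two homogeneous sizes is modeled on Erdős and Hajnal (1989). The idea of gaining a $\log\log$ factor by using many blocks in each step comes from Bucić, Nguyen, Scott and Seymour (2024), where $\psi$ appears in a problem on graphs. Our construction is a tree analogue of the lexicographic product of Ramsey colorings (Abbott, 1972).

### Proof Outline

Section 3 identifies three obstructions to low information: a large shattered set, a copy of $\mathcal T_n$, and a *pure* tree of depth $n$. Each of the last two forces $\Omega(\log n)$ bits, whatever else the class contains.

Section 4 shows that a class of Littlestone dimension $L$ has one of these obstructions with $\log n=\Omega(\psi(L))$. This is the main technical step. Section 5 deduces Theorems 1 and 3, using the direct sum theorem of Nachum et al. to pass to products. Section 6 constructs the class of Theorem 2.

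The longer proofs are in Appendix A. The standard facts that we use are stated in Appendix B.

## 2 Preliminaries

#### Standard notation

Logarithms are in base 2, and asymptotic notation hides absolute constants. For words, $u\preceq v$ means that $u$ is a prefix of $v$, and $u\wedge v$ is the longest common prefix. We write $\mathrm H$, $\mathrm I$ and $\mathrm{KL}$ for entropy, mutual information and Kullback–Leibler divergence.

#### Learning theory

A class is a set $\mathcal H\subseteq\{0,1\}^{\mathcal X}$. A set of labeled examples is *realizable* if some $h\in\mathcal H$ agrees with all of them. We denote by $\Delta_{\mathcal H}$ the finitely supported distributions with realizable support. A learner is *proper* if its output is in $\mathcal H$, and *consistent* if its output always agrees with its realizable input. Learners may be randomized.

The product $\mathcal H_1\times\dots\times\mathcal H_d$ lives on the disjoint union of the domains. It consists of the functions whose restriction to the $i$th domain is in $\mathcal H_i$ for every $i$. We say that $\mathcal H$ *contains* $\mathcal T_n$ if there is a sequence of $2^n$ points on which $\mathcal H$ realizes all $2^n+1$ nondecreasing labelings.

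#### Trees

The nodes of the binary tree of depth $\ell$ are the binary words of length at most $\ell$. The *level* of a node is its length, and its *ancestors* are its proper prefixes. A *subtree of depth $r$* is a family of nodes $(u_s)_{s\in\{0,1\}^{\le r}}$ such that $u_sb\preceq u_{sb}$ for both bits $b$ when $|s|<r$, and $u_s$ is a leaf when $|s|=r$.

A *Littlestone tree* for $\mathcal H$ assigns a point $x_u$ to each internal node and a hypothesis $h_\lambda\in\mathcal H$ to each leaf, so that $h_\lambda(x_u)=b$ whenever $ub\preceq\lambda$. The supremum of the depths of such trees is $\mathsf{Ldim}(\mathcal H)$. This definition places no condition on the labels of points off the path to $\lambda$.

**Definition 4.** A Littlestone tree is *tidy* if, for $u\not\preceq\lambda$, the label $h_\lambda(x_u)$ depends only on $u$ and $v=u\wedge\lambda$. We denote this label by $\sigma_u(v)$. The *signature* of $u$ is the string of the values $\sigma_u(v)$ over the ancestors $v$ of $u$, ordered by level. A tidy tree is *$b$-pure* if all these values equal $b$, and *pure* if it is $0$-pure or $1$-pure.

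A subtree of a tidy tree is tidy and inherits the values $\sigma_u(v)$, whichever leaves it uses. We therefore describe such subtrees by their internal nodes.

#### Information complexity

**Definition 5** (Nachum et al., 2018)**.** With $A$ ranging over proper and consistent learners,
$$\mathsf{IC}(\mathcal H)=\sup_m\ \inf_A\ \sup_{p\in\Delta_{\mathcal H}}\ \mathrm I_{S\sim p^m}(S;A(S)).$$

By data processing, restricting the domain cannot increase $\mathsf{IC}$. Littlestone trees and copies of $\mathcal T_n$ involve finitely many points, so we assume from now on that all domains are finite.

## 3 The Lower Bound for Thresholds and Pure Trees

In a product, each factor receives a random number of examples. The next definition allows for this.

**Definition 6.** A class $\mathcal H$ is *$c$-cheap* if, for arbitrarily large $m$, there are a distribution $\mu$ on the integers in $[m/2,3m/2]$ and proper consistent learners $(A_r)$ such that
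$$\mathbb E_{r\sim\mu}\ \mathrm I_{S\sim p^r}(S;A_r(S))\le c\qquad\text{for all }p\in\Delta_{\mathcal H}.$$

In particular, $\mathcal H$ is $c$-cheap whenever $\mathsf{IC}(\mathcal H)<c$.

**Theorem 7 (Three obstructions).** *Let $\mathcal H$ be $c$-cheap.*

1. *$\mathsf{VC}(\mathcal H)\le 32c+1$.*
2. *If $\mathcal H$ contains $\mathcal T_n$, then $n\le 2^{O(c+1)}$.*
3. *If $\mathcal H$ has a pure tree of depth $n$, then $n\le 2^{O(c+1)}$.*

Parts 2 and 3 follow a common plan. We find points $y_1,\dots,y_q$, all labeled 1 by the target, such that a learner that sees $y_i$ usually labels $y_{i+1},\dots,y_q$ by 0. Its output then reveals $i$.

An unrestricted learner could avoid this by labeling unseen points at random. Part 1 prevents that. For thresholds, it lets us find many points that the learner's outputs rarely distinguish. For pure trees, it lets us find negative examples that force every consistent output to be sparse. The proof is in Appendix A.1.

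## 4 The Structure of Littlestone Trees

**Theorem 8 (Structure theorem).** *There is an absolute constant $C$ such that the following holds for all sufficiently large $n$. If*
$$\mathsf{VC}(\mathcal H)\le n\qquad\text{and}\qquad \log\mathsf{Ldim}(\mathcal H)\ge C\,\frac{\log^2 n}{\log\log n},$$
*then $\mathcal H$ contains $\mathcal T_n$ or has a pure tree of depth $n$.*

Fix a large $n$ and set
$$N=192n^3,\qquad k=\lceil\log n\rceil,\qquad R=(N+1)16^k=n^{O(1)}.$$
The proof uses three lemmas, which are proved in Appendix A.2. The first makes a tree tidy at a polynomial cost in depth.

**Lemma 9.** *If $\mathsf{VC}(\mathcal H)\le n\le\ell$ and $\mathsf{Ldim}(\mathcal H)\ge\ell^4$, then $\mathcal H$ has a tidy tree of depth $\ell$.*

Call an internal node of a tidy tree *wild* if its signature changes value more than $N$ times. Many wild nodes give an obstruction directly.

**Lemma 10.** *Suppose that $\mathcal H$ has a tidy tree of depth at most $2^n$ in which at least half of the leaves have a wild ancestor. Then $\mathcal H$ contains $\mathcal T_n$ or has a pure tree of depth $n$.*

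Otherwise, the tree has a subtree that is pure at a coarse scale.

**Lemma 11.** *Let $q\ge1$ be an integer. Suppose that in a tidy tree of depth $R^4q$, at least half of the leaves have no wild ancestor. Then there are a bit $b$ and a subtree of depth $kq$ with the following property. When its internal levels are divided into $k$ consecutive layers of $q$ levels, $\sigma_u(v)=b$ whenever $v$ is an ancestor of $u$ in an earlier layer.*

**Proof of Theorem 8.** Put $t=\lceil 2\log n/\log k\rceil$ and $\ell=R^{4t}$. Then $\log\ell=O(\log^2n/\log\log n)$ and $n\le\ell\le2^n$. For a suitable $C$, Lemma 9 gives a tidy tree of depth $\ell$. Assume that neither conclusion of the theorem holds.

For a tidy tree, let $r_b$ be the largest depth of a $b$-pure subtree. We prove by induction on $s\le t$ that every tidy tree for $\mathcal H$ of depth $R^{4s}$ satisfies
$$r_0r_1\ge k^s.$$
A tree of depth 1 is both $0$-pure and $1$-pure, which settles $s=0$.

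Let $s\ge1$. By Lemma 10, we may apply Lemma 11 with $q=R^{4(s-1)}$. Let $b$ be the resulting bit, and let $\rho\ge 1$ be the value of $r_{1-b}$ for the whole tree. Each layer is a disjoint union of tidy trees of depth $q$, which we call pieces. By induction, every piece has a $b$-pure subtree of depth $\lceil k^{s-1}/\rho\rceil$.

Take such a subtree in the top piece. Below each child of each of its lowest internal nodes, choose a piece of the second layer and take such a subtree there. Continue through all $k$ layers. The result is $b$-pure and has depth at least $k^s/\rho$, which completes the induction.

For $s=t$ we get $r_0r_1\ge n^2$. Hence there is a pure tree of depth $n$, a contradiction. ∎

## 5 The Lower Bound for All Classes

We use the following combination of the theorem "Direct sum II" of Nachum et al. (2018) with the minimax lemma that precedes it.

**Theorem 12** (Nachum et al., 2018)**.** *Let $\mathcal H_1,\dots,\mathcal H_d$ be classes on finite domains, and let $\mu$ be $\mathrm{Bin}(dm,1/d)$ conditioned on $[m/2,3m/2]$. Suppose that for each $i$ and all proper consistent learners $(A_r)$ for $\mathcal H_i$, some $p\in\Delta_{\mathcal H_i}$ satisfies $\mathbb E_{r\sim\mu}\mathrm I_{S\sim p^r}(S;A_r(S))\ge c_i$. Then*
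$$\mathsf{IC}(\mathcal H_1\times\dots\times\mathcal H_d)\ge\big(1-2e^{-m/(2d)}\big)\sum_i c_i.$$

**Proof of Theorems 1 and 3.** Let $\mathcal H$ be $c$-cheap. Apply Theorems 7 and 8 with $n=\lceil2^{C_1(c+1)}\rceil$, where $C_1$ is a large constant. They give, for an absolute constant $C_2$,
$$\log\mathsf{Ldim}(\mathcal H)\le C_2\,\frac{(c+1)^2}{\log(c+2)}.$$
Fix $\alpha>0$ with $8C_2\alpha^2<1$. If $c=\alpha\psi(L)$ and $L\ge L_0$, then $c\ge\sqrt{\log L}\ge1$. The right side is then at most $8C_2\alpha^2\log L<\log L$.

So in Theorem 1, the class $\mathcal H_i$ is not $\alpha\psi(L_i)$-cheap. The hypothesis of Theorem 12 therefore holds with $c_i=\alpha\psi(L_i)$ for all sufficiently large $m$, and Theorem 1 follows. Theorem 3 follows in the same way from part 2 of Theorem 7, with $c_i=\Omega(\log n)$. ∎

## 6 The Matching Upper Bound

Fix an integer $\beta\ge2$ and let $B=2^\beta$. By Fact B.5, there is a coloring $\chi(i,j)\in\{0,1\}$ of the pairs $0\le i<j<B$ with no monochromatic clique of size $2\beta$.

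**Definition 13.** The class $\mathcal G_0$ consists of the two constant functions on a one-point domain $\mathcal X_0$. Given $\mathcal G_s$ on $\mathcal X_s$, let $\mathcal W_s$ be the set of words of length less than $B$ over the alphabet $\mathcal G_s$. Put $\mathcal X_{s+1}=\mathcal W_s\times\mathcal X_s$, and call $\{w\}\times\mathcal X_s$ *copy $w$*. For $v\in\mathcal W_s$ and $g\in\mathcal G_s$, define
$$F_{v,g}(w,x)=\begin{cases}g(x)&\text{if }w=v,\\ g'(x)&\text{if }wg'\preceq v\text{ for a letter }g',\\ \chi(|v\wedge w|,|w|)&\text{if }w\not\preceq v.\end{cases}$$
The class $\mathcal G_{s+1}$ consists of these functions and the two constants.

**Lemma 14.** $\mathsf{Ldim}(\mathcal G_t)\ge B^t$.

**Proof.** Place a Littlestone tree for $\mathcal G_s$ in the copy indexed by the empty word. Below a leaf with hypothesis $g_1$, attach the same tree in copy $g_1$. Below a leaf of that tree with hypothesis $g_2$, attach it in copy $g_1g_2$. Continue for $B$ rounds in all. The path through $g_1,\dots,g_B$ is realized by $F_{g_1\cdots g_{B-1},\,g_B}$. Thus $\mathsf{Ldim}(\mathcal G_{s+1})\ge B\cdot\mathsf{Ldim}(\mathcal G_s)$. ∎

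Outside copy $v$, the function $F_{v,g}$ does not depend on $g$. Call $v$ *viable* for a sample if this function agrees with all the examples outside copy $v$.

**Lemma 15.** *If $v$ and $v'$ are viable, then so is $z=v\wedge v'$. Hence the shortest viable word is a prefix of every viable word.*

**Proof.** We may assume that $z\notin\{v,v'\}$. Consider a copy $w\ne z$. If $w\preceq z$, then $w\neq v$ and $F_{z,g}=F_{v,g}$ on copy $w$.

Otherwise, $w$ extends at most one of the two one-letter extensions of $z$ that lead to $v$ and to $v'$. Say that it does not extend the one leading to $v$. Then $w\not\preceq v$ and $v\wedge w=z\wedge w$, so again $F_{z,g}=F_{v,g}$ on copy $w$. ∎

**The learner.** Call a sample *mixed* if it contains both labels. On a sample that is not mixed, the learner outputs a consistent constant, choosing 0 for the empty sample. This covers all realizable samples for $\mathcal G_0$. On a mixed sample for $\mathcal G_{s+1}$, it does the following.

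1. Find the shortest viable word $v$.
2. Run the learner for $\mathcal G_s$ on the examples in copy $v$, obtaining $g$.
3. Output $F_{v,g}$.

A mixed realizable sample is labeled by some $F_{v^*,g^*}$, and $v^*$ is viable. By Lemma 15, $v\preceq v^*$, so the examples in copy $v$ are realizable by $\mathcal G_s$. The learner is therefore well defined, proper and consistent.

Given the target, each of the $t$ recursive calls has at most $B$ choices, which gives an entropy bound of about $t\log B$. The Ramsey property leads to a much better bound. The learner chooses a copy only if the labels prescribed by $\chi$ on all later copies agree with the sample. Among the copies that are likely to contain examples, only a few can pass this test with noticeable probability. A copy that is unlikely to contain examples may be chosen too, but then the recursion usually stops. In effect, the learner pays $\log B$ only once.

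**Lemma 16.** *Let $t\geq1$ and $L=B^t$. Let $p$ be a distribution on labeled examples from a domain containing $\mathcal X_t$, whose restriction to $\mathcal X_t$ is realizable by $\mathcal G_t$. For any $m$, run the learner on the examples of $S\sim p^m$ that lie in $\mathcal X_t$. Its output has entropy at most*
$$\log B+O(t\log\log L).$$

The proof is in Appendix A.3.

**Proof of Theorem 2.** Take $\beta=\lceil\psi(L)\rceil$, $t=\lceil\sqrt{\log L/\log\log L}\,\rceil$ and $\mathcal G=\mathcal G_t$. Then $\log L\le\beta t\le4\log L$, and Lemma 14 gives $\mathsf{Ldim}(\mathcal G)\ge L$. Run the learner separately on each factor of $\mathcal G^d$. By Lemma 16 and subadditivity of entropy,
$$\mathrm I(S;A(S))=\mathrm H(A(S))\le d\cdot O(\beta+t\log\log L)=O(d\,\psi(L)).\qquad∎$$

## 7 Discussion and Directions for Further Work

Theorems 2 and 7 together show that the quantity $\log^2n/\log\log n$ in Theorem 8 is optimal up to a constant factor.

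Nachum et al. asked how far properness can be relaxed before their bound for thresholds fails. The proof of part 2 of Theorem 7 uses properness only to bound the VC dimension of the outputs. It therefore also applies to consistent learners for $\mathcal T_n$ that retain at most $c$ bits at every sample size and whose outputs lie in a class of VC dimension $D$. For these, it gives $c+D=\Omega(\log n)$.

Our construction uses larger Ramsey colorings as $L$ grows, and it does not keep the VC dimension fixed. Does $\Omega(\log L)$ hold for classes of constant VC dimension? We also do not know the right bound for unbounded label sets, where our covering arguments are unavailable.

## References

- H. L. Abbott. Lower bounds for some Ramsey numbers. *Discrete Mathematics*, 1972.
- N. Alon, R. Livni, M. Malliaris and S. Moran. Private PAC learning implies finite Littlestone dimension. *STOC*, 2019.
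- P. Assouad. Densité et dimension. *Annales de l'Institut Fourier*, 1983.
- R. Bassily, S. Moran, I. Nachum, J. Shafer and A. Yehudayoff. Learners that use little information. *ALT*, 2018.
- M. Bucić, T. Nguyen, A. Scott and P. Seymour. Induced subgraph density I: A loglog step towards Erdős–Hajnal. *IMRN*, 2024.
- T. Cover and J. Thomas. *Elements of Information Theory*, second edition. Wiley, 2006.
- P. Erdős. Some remarks on the theory of graphs. *Bulletin of the AMS*, 1947.
- P. Erdős and A. Hajnal. Ramsey-type theorems. *Discrete Applied Mathematics*, 1989.
- P. Erdős and G. Szekeres. A combinatorial problem in geometry. *Compositio Mathematica*, 1935.
- S. Fioravanti, S. Hanneke, S. Moran, H. Schefler and I. Tsubari. Ramsey theorems for trees and a general 'private learning implies online learning' theorem. arXiv:2407.07765, 2024.
- S. Hanneke and J. Wang. The optimal information complexity of VC learning. arXiv:2610.10600, 2026.
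- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *JCTA*, 1995.
- W. Hodges. *A Shorter Model Theory*. Cambridge University Press, 1997.
- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- R. Livni and S. Moran. A limitation of the PAC-Bayes framework. *NeurIPS*, 2020.
- I. Nachum, J. Shafer and A. Yehudayoff. A direct sum result for the information complexity of learning. *COLT*, 2018.
- I. Nachum and A. Yehudayoff. Average-case information complexity of learning. *ALT*, 2019.
- J. Pach, J. Solymosi and G. Tardos. Remarks on a Ramsey theory for trees. *Combinatorica*, 2012.
- A. Pradeep, I. Nachum and M. Gastpar. Finite Littlestone dimension implies finite information complexity. *ISIT*, 2022.
- N. Sauer. On the density of families of sets. *JCTA*, 1972.
- T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. *COLT*, 2020.
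- A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.

## Appendix A. Proofs

### A.1 Lower Bound for Thresholds and Pure Trees

Throughout this subsection, $\mathcal H$ is $c$-cheap and
$$D=\mathsf{VC}(\mathcal H),\qquad\gamma=12c+1,\qquad q=\lfloor4^\gamma\rfloor+1.$$
Fix $m$, $\mu$ and $(A_r)$ as in Definition 6, with $m$ sufficiently large in terms of $|\mathcal X|$.

**Proof of Theorem 7, part 1.** Let $g=A_r(S)$. Given $g$, the sample is supported on sequences consistent with $g$. These have $p^r$-measure $(1-\mathrm{err}_p(g))^r$, where $\mathrm{err}_p$ is the probability of error under $p$. Therefore
$$\mathrm I(S;g)\ge\mathbb E\big[-r\log(1-\mathrm{err}_p(g))\big]\ge r\,\mathbb E\,\mathrm{err}_p(g).$$

Assume that $D\ge2$, and label a shattered set of size $D$ uniformly at random. Let $p$ give mass $1/m$ to each of $D-1$ of these examples, and the remaining mass to the last. Each of the first $D-1$ is absent from the sample with probability $(1-1/m)^r\ge1/8$. Given that it is absent, it is misclassified with probability $1/2$.

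The expected error, averaged over labelings, is thus at least $(D-1)/(16m)$. Since $r\ge m/2$, we get $c\ge(D-1)/32$. ∎

The next claim adapts the padding argument of Nachum et al. (2018).

**Claim A.1.** *Let $T$ be a nonempty realizable set of examples. There is a randomized map $A^T$ that, given $z,z'$ with $T\cup\{z,z'\}$ realizable, outputs a member of $\mathcal H$ consistent with $T\cup\{z,z'\}$. It satisfies*
$$\mathrm I\big(Z,Z';A^T(Z,Z')\big)\le12c$$
*whenever $Z$ and $Z'$ are independent and the union of $T$ with their supports is realizable.*

**Proof.** The map draws $r\sim\mu$ and puts $z,z'$ in a uniformly random ordered pair of distinct positions out of $r$. It fills the other positions with a uniform sequence from $T^{r-2}$, conditioned on containing every element of $T$. It then runs $A_r$.

Let $\pi,\pi'$ be the laws of $Z,Z'$, and let
$$p=\tfrac1m\pi+\tfrac1m\pi'+\big(1-\tfrac2m\big)\mathrm{Unif}(T).$$
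Generate $S\sim p^r$ together with tags that record which of the three components produced each example. Let $E$ be the event that each of the first two tags occurs exactly once and the remaining examples cover $T$. Put $y=r/m\in[1/2,3/2]$. As $m\to\infty$, uniformly in $r$,
$$\Pr(E)=y^2e^{-2y}+o(1)\ge\tfrac1{4e}-o(1).$$
So $\Pr(E)\ge1/12$. The output is independent of the tags given $S$, and hence
$$\mathrm I(S;A_r(S))=\mathrm I(S,\text{tags};A_r(S))\ge\tfrac1{12}\,\mathrm I(Z,Z';A_r(S)\mid E).$$
On the right, $Z,Z'$ are the two specially tagged examples. Conditioned on $E$, the experiment is exactly that of $A^T$ with the given $r$. Now average over $r$. Since $r$ is independent of $(Z,Z')$, removing the conditioning on $r$ cannot increase the information. ∎

**Claim A.2.** *Suppose that $T\cup\{z,(y_1,1),\dots,(y_q,1)\}$ is realizable. Let $i$ be uniform in $[q]$ and let $g=A^T(z,(y_i,1))$. Then*
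$$\Pr\big[g(y_j)=0\text{ for all }j>i\big]<\tfrac12.$$

**Proof.** On this event, $i$ is the largest index $j$ with $g(y_j)=1$. If the event had probability at least $1/2$, Fano's inequality would give $\mathrm I(i;g)\ge\frac12\log q-1>12c$. This contradicts Claim A.1. ∎

**Proof of Theorem 7, part 2.** Name the threshold points $1,\dots,2^n$, and let $T=\{(1,0)\}$. For $2\le x<y$, let $P_{xy}$ be the law of $A^T((x,0),(y,1))$.

Fix $y\geq3$. A single threshold is consistent with $(y,1)$ and with every $(x,0)$ for $x<y$. By Claim A.1, the channel $x\mapsto P_{xy}$ has capacity at most $12c$. Fact B.3 gives a distribution $Q_y$ on $\mathcal H$ with $\mathrm{KL}(P_{xy}\|Q_y)\le12c$ for all such $x$. Put $\varepsilon=2^{-2q\gamma}$. By Fact B.4, for every event $E$,
$$Q_y(E)\le\varepsilon\quad\Longrightarrow\quad P_{xy}(E)\le\frac1{2q}.\tag{1}$$

By Fact B.2, applied to the dual class, the points can be partitioned into at most $\Gamma=(60/\varepsilon)^{2^{D+1}}$ *$y$-clusters*. Any two points $x,x'$ in the same $y$-cluster satisfy $Q_y\{g:g(x)\ne g(x')\}\le\varepsilon$.

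Suppose that $2^{n-1}\ge(2\Gamma)^q$. Start with $Y_0=\{2,\dots,2^n\}$. For $i=1,\dots,q$, let $y_i=\max Y_{i-1}$, and let $Y_i$ be the largest intersection of $Y_{i-1}\setminus\{y_i\}$ with a $y_i$-cluster. By induction $|Y_i|\ge(2\Gamma)^{q-i}$, so we can pick $x\in Y_q$. As $x<y_i$ for all $i$, the set $T\cup\{(x,0),(y_1,1),\dots,(y_q,1)\}$ is realizable.

Let $g\sim P_{xy_i}$, so that $g(x)=0$. For $j>i$, both $x$ and $y_j$ are in $Y_i$, and (1) gives $\Pr[g(y_j)=1]\le1/(2q)$. A union bound contradicts Claim A.2. Thus
$$n\le1+q\log(2\Gamma)=2^{O(c+D+1)},$$
and part 1 finishes the proof. ∎

**Proof of Theorem 7, part 3.** By complementing all labels and exchanging children, we may assume that the tree is $0$-pure. Then $h_\lambda(x_u)=1$ exactly when $u1\preceq\lambda$. We may also assume that $D\ge1$. By part 1, there is a positive integer $a=O(c+1)$ such that
$$W:=2^a\ge100\,\theta,\qquad\text{where }\theta=D(aq+1)+2.$$
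We show that $n<q(a+1)$, which suffices. Suppose otherwise.

Consider the words made of at most $q$ blocks, where a block consists of $a$ arbitrary bits followed by a 1. They form a $W$-ary tree of depth $q$. Give each of its nonroot nodes $v=u1$ the point $\xi_v=x_u$. For every root-to-leaf path in this tree, some member of $\mathcal H$ labels exactly the points of that path by 1.

Choose a random set $U$ of nonroot nodes, including each independently with probability $1/2$. We claim that with positive probability both of the following hold.

- Every $g\in\mathcal H$ that labels all nodes of $U$ by 0 labels fewer than $\theta$ nodes by 1.
- Every internal node has between $W/4$ and $3W/4$ children outside $U$.

There are fewer than $2W^q$ nodes, so by Fact B.1 the class induces at most $2^{\theta-2}$ labelings of them. A labeling with at least $\theta$ ones vanishes on $U$ with probability at most $2^{-\theta}$. So the first property fails with probability at most $1/4$. By Hoeffding's inequality, the second fails with probability at most $2^\theta\cdot2e^{-W/8}<1/2$.

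Fix such a $U$, let $T=\{(\xi_v,0):v\in U\}$, and fix $z\in T$. Draw a path $v_1,\dots,v_q$ from the root, moving at each step to a uniform child outside $U$. The set $T$ together with all the examples $(\xi_{v_j},1)$ is realizable.

Let $i$ be uniform in $[q]$ and let $g=A^T(z,(\xi_{v_i},1))$. Given $i<q$, $v_i$ and $g$, the node $v_{i+1}$ is uniform among at least $W/4$ children. Fewer than $\theta$ of these children have a node labeled 1 by $g$ at or below them. Hence $g(\xi_{v_j})=0$ for all $j>i$ with probability at least $1-4\theta/W>1/2$. The same bound holds for some fixed path, which contradicts Claim A.2. ∎

### A.2 The Structure of Littlestone Trees

**Proof of Lemma 9.** Fix a Littlestone tree of depth $L=\ell^4$. Put
$$\varepsilon=2^{-\ell}/L,\qquad P=(60/\varepsilon)^n,\qquad\Gamma=4LP.$$
We prove by induction on $r\le\ell$ that every set $\Lambda$ of at least $\Gamma^r$ leaves includes the leaves of a tidy subtree of depth $r$. This suffices, because $\log\Gamma=O(\ell^2)$ and so $\Gamma^\ell\le2^L$ when $n$ is large. The case $r=0$ is trivial.

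Let $r\ge1$. Walk from the root, always moving to a child with at least as many leaves of $\Lambda$ as its sibling. In $L$ steps the walk discards $|\Lambda|-1\ge|\Lambda|/2$ leaves. So at some node $w$, the sets $\Lambda_0,\Lambda_1$ of leaves of $\Lambda$ below $w0,w1$ both have size at least $|\Lambda|/(2L)$.

*The right side.* Let $\nu$ be the law of $x_u$, where $u$ is a uniform ancestor of a uniform leaf of $\Lambda_0$. By Fact B.2, there are $g\in\mathcal H$ and at least $|\Lambda_1|/P\ge\Gamma^{r-1}$ leaves $\lambda\in\Lambda_1$ with $\nu(h_\lambda\ne g)\le\varepsilon$. By induction, choose a tidy subtree $\tau_1$ of depth $r-1$ on these leaves.

*The left side.* Discard a leaf of $\Lambda_0$ if some hypothesis of $\tau_1$ differs from $g$ at the point of one of its ancestors. The discarded fraction is at most $2^{\ell-1}L\varepsilon=1/2$. The tree $\tau_1$ has fewer than $2^\ell$ points, on which $\mathcal H$ induces at most $2^{\ell n}\le P$ labelings. Among the remaining leaves, keep those with the most common labeling. At least $\Gamma^{r-1}$ are kept, so we can choose a tidy subtree $\tau_0$ of depth $r-1$ on them.

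All hypotheses of $\tau_0$ agree on the points of $\tau_1$. All hypotheses of $\tau_1$ agree with $g$ on the points of $\tau_0$. Joining the two subtrees at $w$ gives a tidy subtree of depth $r$. ∎

**Proof of Lemma 10.** Let $\ell\le2^n$ be the depth of the tree. Put $K=24n^2$, so that $N=8nK$. At some level $j$, at least a $1/(2\ell)$ fraction of the nodes are wild.

The signature of a wild node can be cut into $4n$ consecutive intervals, each containing at least $K$ zeros and at least $K$ ones. There are at most $\ell^{4n-1}$ ways to cut. So there is a set $U^*$ of level-$j$ nodes, of density at least $\ell^{-4n}/2$, for which the same intervals $J_1,\dots,J_{4n}$ of levels work.

Below, the density of a set *under $v$* is the fraction of the level-$j$ extensions of $v$ that belong to it.

*Splitting step.* Let $v$ lie on the first level of one of the intervals, $J$. Let $U\subseteq U^*$ be a set of extensions of $v$ with density $\delta\ge2^{2-K}$ under $v$, and let $b$ be a bit. We claim that there are a node $w\succeq v$ with level in $J$, bits $b_0,b_1$ with $b\in\{b_0,b_1\}$, and sets $U_0,U_1\subseteq U$ such that, for $e=0,1$:

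- $U_e$ consists of extensions of $we$, and has density at least $\delta/(8\ell)$ under $we$;
- $\sigma_u(w)=b_e$ for all $u\in U_e$.

Call an extension of $v$ *thin* if $U$ has density less than $\delta/4$ under it. Take a uniform walk from $v$ to a level-$j$ node $u$. Conditioning on the first thin node shows that, with probability at most $\delta/4$, the walk meets a thin node and ends in $U$. With probability at most $2^{-K}\le\delta/4$, it avoids thin nodes while visiting at least $K$ nodes that have a thin child.

So with probability at least $\delta/2$, the walk ends in $U$ and visits fewer than $K$ nodes with a thin child. In that case it visits a node $w$, with level in $J$ and no thin child, at which $\sigma_u(w)=b$.

By averaging over levels and nodes, there is a node $w$ with level in $J$ and no thin child, under which $\{u\in U:\sigma_u(w)=b\}$ has density at least $\delta/(2\ell)$. This set has at least that density under one child of $w$. Under the other child, the members of $U$ with the more common value of $\sigma_u(w)$ have density at least $\delta/8$. This proves the claim.

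By averaging, a set of a given density under a node has at least that density under some extension of the node at any later level up to $j$. After restricting $U_e$ in this way, we can split it again in any later interval.

*Gadgets.* A gadget uses two consecutive intervals. Given a set $U$, it produces two subsets of $U$, called its side 0 and side 1. First split $U$ in the first interval with $b=0$, obtaining $w,U_0,U_1$. If both resulting bits are 0, split $U_1$ in the second interval with $b=1$, obtaining $w',U_{10},U_{11}$. There are two cases.

- *Order gadget: one of the splits returns unequal bits.* Use the two sets of that split as the sides, each numbered by its bit. Hypotheses at leaves below side 0 give label 1 to every $x_u$ with $u$ in side 1. Hypotheses below side 1 give label 0 to every $x_u$ with $u$ in side 0.
- *Pure gadget: the splits return $(0,0)$ and $(1,1)$.* Let side 0 be $U_0$ and side 1 be $U_{11}$. The *point* of the gadget is $x_{u^*}$, for any $u^*\in U_{10}$. Hypotheses below side 0 label it $\sigma_{u^*}(w)=0$, and hypotheses below side 1 label it $\sigma_{u^*}(w')=1$. Hypotheses below either side give label 0 to every $x_u$ with $u$ in the other side.

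Start with $U^*$, and build a gadget inside each side of each gadget, using the next two intervals each time. This yields a binary tree of gadgets with $2n$ levels. Every split is permitted, because all the densities are at least
$$\tfrac12\ell^{-4n}(8\ell)^{-4n}\ge2^{-21n^2}\ge2^{2-K}.$$
By Fact B.6, there is a subtree of depth $n$ whose gadgets all have the same type. Choose one level-$j$ node from each side of each of its lowest gadgets. This gives $2^n$ nodes, ordered lexicographically by their sequences of sides.

Suppose that the gadgets are order gadgets. For distinct chosen nodes $u,u'$, a hypothesis below $u$ labels $x_{u'}$ by 1 exactly when $u'>u$. Both labels of $x_u$ occur below $u$. Hence $\mathcal H$ contains $\mathcal T_n$.

Suppose that they are pure gadgets. Take their points, together with one hypothesis below each chosen node. These form a Littlestone tree of depth $n$. Every off-path point is $x_u$ for a node $u$ that lies, at some gadget of the subtree, on the side opposite to the hypothesis. So every off-path label is 0, and the tree is $0$-pure. ∎

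**Proof of Lemma 11.** Divide the internal levels into $R$ consecutive intervals $I_1,\dots,I_R$ of length $R^3q$.

*One path.* Fix a leaf with no wild ancestor. For each $s\in[R]$, independently choose a uniform ancestor $u_s$ of this leaf with level in $I_s$.

The signature of $u_s$ is nonconstant on at most $N$ earlier intervals. Repeatedly select the largest remaining index and discard those intervals. This selects at least $R/(N+1)=4^{2k}$ indices such that, for any two selected indices $s'<s$, the signature of $u_s$ is constant on $I_{s'}$. By Fact B.5, some $2k$ of these indices have the same constant $b$ for all pairs.

There are at most $2\binom R{2k}\le R^{2k}$ choices of $2k$ indices and a bit. So one fixed choice works with probability at least $R^{-2k}$. The event that it works is an intersection of $2k$ independent events, one for each of its nodes $u_s$. At least $k$ of these events therefore have probability at least $R^{-2}$. Keep $k$ of the corresponding intervals.

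*Many paths.* Each leaf with no wild ancestor thus yields $k$ intervals and a bit. So a set $\Lambda$ of at least a $1/(4R^k)$ fraction of all leaves yields the same intervals $J_1<\dots<J_k$ and the same bit $b$.

Mark a node with level in $J_a$ if its signature equals $b$ throughout $J_1\cup\dots\cup J_{a-1}$. Every leaf in $\Lambda$ has at least $R^{-2}\cdot R^3q=Rq$ marked ancestors in each $J_a$.

*Extracting the subtree.* In a subtree, assign height 1 to the lowest internal nodes, height 2 to their parents, and so on. Call a subtree of depth at most $kq$ *admissible* if its internal nodes are marked and, for each $a$, those of height in $\big((k-a)q,\,(k-a+1)q\big]$ have level in $J_a$. An admissible subtree of depth $kq$ proves the lemma.

Let $\mathrm{rk}(w)$ be the largest depth of an admissible subtree all of whose nodes extend $w$. Ranks do not increase along a path. At each internal node, designate a child of minimum rank as its *low* child. Suppose that the root has rank less than $kq$.

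Consider any root-to-leaf path. Let $a$ be the largest index such that the path has rank less than $(k-a+1)q$ at the first level of $J_a$. By maximality, its rank is at least $(k-a)q$ throughout $J_a$ and immediately after leaving it.

At a marked node $w$ of the path in $J_a$, the low child has rank less than $\mathrm{rk}(w)$. Otherwise, joining two subtrees at $w$ would give an admissible subtree of depth $\mathrm{rk}(w)+1$. So the path moves to the low child at fewer than $q$ of its marked nodes in $J_a$.

On a uniform path, the moves at successive marked nodes are independent fair coins. For a fixed $a$, consider the event that the path meets at least $Rq$ marked nodes in $J_a$ and makes fewer than $q$ low moves at them. By Hoeffding's inequality, its probability is at most $e^{-R/8}$. Every leaf of $\Lambda$ lies in one of these $k$ events, so
$$\frac1{4R^k}\le ke^{-R/8}.$$
Since $k\le\log R$ and $R$ is large, this is a contradiction. ∎

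### A.3 The Matching Upper Bound

**Proof of Lemma 16.** Fix a target $h\in\mathcal G_t$, and fix one representation $F_{v,g}$ for each nonconstant hypothesis of each $\mathcal G_s$.

*Addresses.* We define a tree of addresses that depends only on $h$. An address $a$ of length $s$ has a block $X_a\subseteq\mathcal X_t$. This block is a copy of $\mathcal X_{t-s}$ on which $h$ equals some $h_a\in\mathcal G_{t-s}$. The empty address has block $\mathcal X_t$.

If $h_a$ is constant, then $a$ has no children. Otherwise $h_a=F_{v,g}$, and the children of $a$ are the addresses $ai$ for $0\le i\le|v|$. The block $X_{ai}$ is the copy within $X_a$ indexed by the prefix of $v$ of length $i$. There are at most $2L$ addresses.

By Lemma 15, the learner descends along a path of addresses. It stops at the first block in which the sample is not mixed. If it visits $a$, then outside $X_a$ its output equals a function $\varphi_a$ that depends only on $a$ and $h$. The output is determined by the last address and one bit, so it takes at most $4L$ values.

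Definition 13 gives
$$\varphi_{ai}\equiv\chi(i,j)\ \text{ on }X_{aj}\qquad\text{for }i<j.\tag{2}$$
Also, $\varphi_{ai}$ extends $\varphi_a$. So if $a<a'$ are addresses of equal length, in lexicographic order, then $\varphi_a$ is constant on $X_{a'}$.

Let $\rho_a^b$ be the expected number of examples in $X_a$ with label $b$. Let $\kappa_a$ be the expected number of examples outside $X_a$ that disagree with $\varphi_a$. The blocks of addresses of equal length are disjoint, and thus
$$\kappa_a\ge\sum_{a'>a,\ |a'|=|a|}\min(\rho_{a'}^0,\rho_{a'}^1).\tag{3}$$

Let $C_a$ be the event that the learner visits $a$ and does not stop there. On $C_a$, both labels occur in $X_a$ and no example disagrees with $\varphi_a$. Hence
$$\Pr(C_a)\le e^{-\kappa_a}\qquad\text{and}\qquad\Pr(C_a)\le e^2\rho_a^0\rho_a^1e^{-\kappa_a}.\tag{4}$$
The second bound is trivial for $m=1$. For $m\ge2$, it follows from a union bound over the positions of the two labels and the inequality $(1-\kappa_a/m)^{m-2}\le e^{2-\kappa_a}$.

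Put $\eta=1/\log^2L$. Call a nonempty address *light* if $\max(\rho_a^0,\rho_a^1)\le\eta$, and *blocked* if $\kappa_a>2\ln L$. Call it *open* if it is neither.

*The learner rarely continues from an address that is not open.* By (4), the events $C_a$ for blocked addresses have total probability at most $2L\cdot L^{-2}=2/L$.

Now consider the light addresses of one fixed length. Write $\omega_a=\min(\rho_a^0,\rho_a^1)\le1$, and let $M_a$ be the sum of $\omega_{a'}$ over the later light addresses of that length. By (3) and (4),
$$\sum_a\Pr(C_a)\le e^2\eta\sum_a\omega_ae^{-M_a}\le e^3\eta\sum_a\int_{M_a}^{M_a+\omega_a}e^{-y}\,dy\le e^3\eta,$$
because the intervals of integration do not overlap.

Let $E$ be the event that $C_a$ occurs for some light or blocked address. Since $t\le\log L$,
$$\Pr(E)\le e^3\eta t+2/L=O(1/\log L).$$

*Each address has few open children.* Fix an address $a$ and a bit $b$. Let $J$ be the set of $j$ such that $aj$ is open and $\rho_{aj}^b>\eta$. For $i\in J$, equation (2) gives
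$$\eta\cdot\big|\{j\in J:j>i,\ \chi(i,j)\ne b\}\big|\le\kappa_{ai}\le2\ln L.$$
Repeatedly select the smallest remaining $i\in J$, and discard the at most $2\log^3L$ later indices $j$ with $\chi(i,j)\neq b$. The selected indices form a clique of color $b$, so there are fewer than $2\beta$ of them. Summing over the two values of $b$, the number of open children of $a$ is at most
$$4\beta(2\log^3L+1)\le12\log^4L=:Q.$$

*The entropy.* Outside $E$, every nonempty proper prefix of the last address is open. There are at most $1+B\sum_{s<t}Q^s\le BQ^t$ such last addresses. Therefore
$$\mathrm H(\text{output})\le1+\log(2BQ^t)+\Pr(E)\log(4L)=\log B+O(t\log\log L).\qquad∎$$

## Appendix B. Miscellaneous

**Fact B.1** (Sauer, 1972)**.** A class of VC dimension at most $D$ induces at most $(s+1)^D$ labelings of $s$ points.

**Fact B.2** (Haussler, 1995; Assouad, 1983)**.** Let a class have VC dimension at most $D$, let $\nu$ be a distribution on its domain, and let $0<\varepsilon\le1$. The class can be partitioned into at most $(60/\varepsilon)^D$ parts, so that any two functions in the same part differ on a set of $\nu$-measure at most $\varepsilon$. This follows from Haussler's packing bound $e(D+1)(2e/\delta)^D$ at scale $\delta=\varepsilon/2$. Moreover, the dual class, in which points act as functions on hypotheses, has VC dimension less than $2^{D+1}$.

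**Fact B.3** (Cover and Thomas, 2006, Theorem 13.1.1)**.** If a finite channel $x\mapsto P_x$ has mutual information at most $C$ under every input distribution, then some distribution $Q$ on its outputs satisfies $\mathrm{KL}(P_x\|Q)\le C$ for all $x$.

**Fact B.4** (see Bassily et al., 2018)**.** For distributions $P,Q$ on a finite set and an event $E$,
$$P(E)\log\frac1{Q(E)}\le\mathrm{KL}(P\|Q)+1.$$

**Fact B.5** (Erdős and Szekeres, 1935; Erdős, 1947)**.** Every 2-coloring of the pairs of a set of size $4^s$ has a monochromatic clique of size $s$. For $s\ge3$, some 2-coloring of the pairs of a set of size $\lfloor2^{s/2}\rfloor$ has none.

**Fact B.6** (Hodges, 1997; see also Alon et al., 2019)**.** If the internal nodes of a binary tree of depth at least $2n-1$ are colored with two colors, then some subtree of depth $n$ has all its internal nodes of one color.
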